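\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\eps{\varepsilon}
\def\sgn{\operatorname{sign}}
\def\Id{\mathrm{Id}}

\title{Rough Volatility Identifies the Dependence Graph and the Effect of Interventions in Time Series with Arbitrary Latent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear stochastic differential equations in which some series are observed and any number of others are latent. We prove that if the volatility of an observed series is \emph{rough}, meaning that it has infinite quadratic variation, then the observational law determines the effect of intervening on that series. No instrument, sparsity, low rank, stability or functional form is needed. When the series share no shocks, the dependence graph is determined as well. The proof gives an explicit weight, computed from the observed path alone, that turns passive observations into an experiment. The conclusion fails as soon as the volatility is only as rough as Brownian motion. For linear interactions among $p$ observed series and a volatility model with Hurst index $H<1/2$, we also find the minimax time horizon for recovering edges of size $a$. It is of order $a^{-4/(1-H)}\log p$, whatever the number of latent series.
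\end{abstract}

\section{Introduction}

Stochastic differential equations describe prices, gene expression levels and reaction networks. From a record of such a system one wants to know which series acts directly on which, and what would happen if one of them were pushed. Latent series obstruct both tasks. Two stocks that follow the same unrecorded commodity appear to interact, however long they are watched.

Jalali and Sanghavi \cite{JS} approach this problem for linear systems by restricting the latent series. These must be fewer than the observed ones, each must be spread over many observed series, and the graph must be sparse. Such conditions concern variables that nobody sees, and in many applications the hidden variables far outnumber the recorded ones.

Their model also gives every series a constant volatility. The volatility of a stock, their leading example, fluctuates, and it is widely modeled as rougher than Brownian motion \cite{GJR}. We show that this feature, which can be read from the observed path, changes the problem completely.
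\begin{itemize}
\item With rough volatility, the response to interventions is identified for any number of nonlinear latent series, with feedback and with shared shocks. Without shared shocks, so is the dependence graph (Theorem~\ref{thm:main}).
\item With constant or diffusive volatility, \emph{every} system without shared shocks has an indistinguishable twin with a complete graph and different responses (Theorem~\ref{thm:converse}).
\item Linear interactions can be learned from one trajectory of length $O(\log p)$, at a rate that we show to be minimax optimal (Theorem~\ref{thm:rate}).
\end{itemize}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setting} gives the model and the estimators. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:proof} proves the main theorem from four lemmas. The remaining proofs are in the appendices.

\section{Related Work}\label{sec:related}

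\noindent{\bf Sparse plus Low-Rank Models:} Without latent series, a sparse drift can be learned in logarithmic time \cite{BIM}. The method of \cite{JS} extends this by treating latent effects as a low-rank matrix, following \cite{CPW}. Later work allows richer dynamics and pervasive factors \cite{ZC,MPS,BCO}. These methods are linear and need few factors.\\

\noindent{\bf Identification with Hidden Processes:} Other routes for linear systems use non-Gaussian noise \cite{Gei}, a minimum-phase condition \cite{HYG}, or a known graph \cite{RWGR,GS}. Nonlinear equations have been treated with an observed instrument process \cite{PMK}. We assume none of these.\\

\noindent{\bf Identification through Heteroskedasticity:} The idea that changing variances can replace an instrument comes from econometrics \cite{Rig,Lewbel,Lewis}. It is the closest precedent for our work, and our linear estimator is a continuous-time relative of Lewbel's generated instruments. Those results rely on linearity. Koles\'ar and Plagborg-M{\o}ller \cite{KPM} show that in nonlinear discrete-time models such estimators can have the wrong sign, and that a natural nonparametric version has very wide identified sets. Theorem~\ref{thm:main} gives nonparametric point identification in continuous time. Wang et al.\ \cite{Wang} also use changes of diffusion in continuous time, but they observe the whole state through an invertible map. A separation of scales is used against spatial confounding in \cite{Pac}.\\

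\noindent{\bf Rough Volatility and Stochastic Analysis:} Evidence for rough volatility is given in \cite{GJR} and questioned in \cite{CD}. Reweighting by Girsanov's theorem is standard in causal inference when confounders are observed \cite{Roy}. Our weights are built on a trading strategy that extracts the quadratic variation of a process, as in the proof of the Bichteler--Dellacherie theorem in \cite{BSV}. Lemma~\ref{lem:blind} uses the change of variables of Doss and Sussmann \cite{Doss,Sus}. Theorem~\ref{thm:converse} is a nonlinear form of the classical all-pass ambiguity of linear systems (see \cite{HYG}), in the spirit of \cite{RP}.

\section{Problem Setting and Main Idea}\label{sec:setting}

The state is $X=(x,u)$, where $x(t)\in\R^p$ is observed on $[0,T]$ and $u(t)\in\R^r$ is latent. The number $r$ is arbitrary and unknown. The dynamics are
\begin{equation}\label{eq:system}
\begin{aligned}
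dx_i&=b_i(X)\,dt+\sqrt{\nu_i(t)\,s_i(X)}\;dw_i+(G\,dw^\circ)_i,\\
du&=c(t,X)\,dt+\gamma(t,X)\,dw'+G'\,dw^\circ .
\end{aligned}
\end{equation}
Here $w$ holds the private shocks of the observed series, $w'$ those of the latent series, and $w^\circ$ the shared shocks, whose loadings $G,G'$ are constant. All coefficients are unknown. The model of \cite{JS} is the case $b=Ax+Bu$, $c=Cx+Du$, $\gamma=\Id$, $\nu=s=1$ and $G=G'=0$.

\medskip\noindent{\bf (A1) Exogenous Shocks:} There is a filtration $(\mathcal E_t)$, the \emph{environment}, in which $w'$ is a Brownian motion, $X(0)$ is $\mathcal E_0$-measurable, and the random coefficients $\nu,c,\gamma$ are progressively measurable. The pair $W=(w,w^\circ)$ is a standard Brownian motion independent of $\mathcal E_T$. We write $\mathcal F_t$ for the filtration generated by the environment and $W$.~$\blacksquare$

\medskip\noindent{\bf (A2) Regularity:} The functions $b,s$ are deterministic and $C^2$, with bounded first and second derivatives. All $\nu_i,s_i$ lie between two positive constants. The coefficients $c,\gamma$ are uniformly Lipschitz in $X$, and $c(t,0)$ and $\gamma$ are bounded. All exponential moments of $|X(0)|$ are finite.~$\blacksquare$

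\medskip\noindent{\bf Task:} The \emph{dependence graph} has an edge $j\to i$ if, for some $t$, $\partial_jb_i(X(t))\ne0$ with positive probability. A \emph{kick} $(t,j,\theta)$ is the intervention that adds $\theta$ to $x_j$ at time $t$, after which \eqref{eq:system} resumes. We want the graph and the law of $x$ under kicks. A quantity is \emph{identified} if it is the same in all systems, of any latent dimension, that satisfy (A1)--(A2) and give $x$ the same law.

\subsection{Main Idea}

The variance rate
\[
v_j(t)=\frac{d\langle x_j\rangle}{dt}=\nu_j(t)\,s_j(X(t))+(GG^T)_{jj}
\]
is, for almost every $t$, a function of the observed past. By Girsanov's theorem, adding a drift $\psi v_j$ to $x_j$ through its noise has the likelihood ratio
\[
\exp\Big(\int\psi\,dx_j-\int\psi\,b_j(X)\,dt-\frac12\int\psi^2v_j\,dt\Big).
\]
Only the middle term involves latent variables. Suppose that $v_j$ oscillates much more than $b_j(X)$ at small scales, and let $\psi$ oscillate around zero in step with $v_j$. Then $\int\psi v_j\,dt$ can take any prescribed value while $\int\psi b_j\,dt$ is negligible. The likelihood ratio of a real intervention becomes observable.

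\subsection{Identifiability}

For a function $f$ on an interval $I$, define its quadratic variation at scale $h$ by
\[
R_h(f;I)=\frac1{h^2}\iint_{t,t'\in I,\ |t-t'|\le h}|f(t)-f(t')|^2\,dt\,dt'.
\]
For Brownian motion this tends to the length of $I$.

\medskip\noindent{\bf (A3) Roughness:} Series $j$ has \emph{rough volatility} if $R_h(v_j;I)\to\infty$ in probability as $h\to0$, for every interval $I\subset[0,T]$ of positive length.~$\blacksquare$

\medskip
This is a property of the law of $x$. It holds, for example, if $\nu_j=f(Y)$, where $f$ is $C^1$ with $f'>0$ and $Y$ is a fractional Brownian motion with Hurst index $H<1/2$. In that case $R_h$ grows like $h^{2H-1}$.

The process $\nu$ is not an instrument in the usual sense. It may be common to all series, be correlated with $w'$, and drive the latent series through $c$ and $\gamma$. The restriction built into \eqref{eq:system} is that $\nu$ reaches the observed drift only through the state $X$.

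\subsection{Algorithm}

Fix times $0\le t_1<\dots<t_n<T$, indices $j_k$ and real numbers $\theta_k$. Mark each $k$ as either a \emph{kick} or a \emph{read}. A read measures the hidden drift, and it is allowed only if row $j_k$ of $G$ is zero. Take $h>0$, and take $\eps\in(0,1]$ so small that the windows $I_k=[t_k,t_k+\eps]$ are disjoint subsets of $[0,T]$.

Put $\eps_k=\eps\sgn\theta_k$. Let $\kappa_k=v_{j_k}$ for a kick and $\kappa_k=1/v_{j_k}$ for a read. On $I_k$ run the low-pass filter
\begin{equation}\label{eq:filter}
h\dot y_k=\kappa_k-y_k,\qquad y_k(t_k)=0,\qquad \Lambda_k(t)=\eps_k\int_{t_k}^t h\dot y_k^2\,dt'.
\end{equation}
Stop it when $|\Lambda_k|$ reaches $|\theta_k|$, or at the end of the window if that comes first. The processes $y_k,\Lambda_k$ are zero before $t_k$ and constant after stopping. Set $\psi_k=\eps_k\dot y_k$ for a kick and $\psi_k=\eps_k\dot y_k/v_{j_k}$ for a read. The weight is
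\[
Z_{\eps,h}=\exp\sum_{k=1}^n\Big(\int\psi_k\,dx_{j_k}-\frac12\int\psi_k^2\,v_{j_k}\,dt\Big).
\]
It depends only on the paths of $x_{j_1},\dots,x_{j_n}$.

\subsection{High-dimensional setting}

For estimation from a single trajectory we take the interactions between observed series to be linear. The next assumption replaces (A1)--(A2).

\medskip\noindent{\bf (A4) Linear Interactions:} On some filtered probability space with a standard Brownian motion $w$,
\[
dx_j=b_j\,dt+\sqrt{v_j}\,dw_j,\qquad b=Ax+g.
\]
The $v_j\le K$ are continuous and adapted. The latent input $g$ is any continuous It\^o process with $\langle g,w\rangle=0$. Writing $db_i=\mu_i\,dt+dN_i$ with $N_i$ a local martingale, we require $d\langle N_i\rangle\le K\,dt$. We denote by $\mathcal R$ the event $\{\max_i\int_0^T(b_i^2+\mu_i^2)\,dt\le KT\}$.~$\blacksquare$

\medskip
Choose $\ell\le1$ with $T/\ell$ an integer. Let $z_j=0$ on $[0,\ell]$, and for $k\ge1$ let
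\[
z_j(t)=\sgn\big(v_j(k\ell)-v_j(k\ell-\ell)\big)\sin(2\pi t/\ell),\qquad t\in[k\ell,k\ell+\ell].
\]
Let $m_j$ solve $\ell^2\,dm_j=-m_j\,dt+dx_j$ with $m_j(0)=0$. The estimator is
\[
\widehat A_{ij}=\frac1{T\delta_j}\int_0^T(z_j-\ell^2\dot z_j)\,m_j\,dx_i,\qquad \delta_j=\frac1T\int_0^Tz_jv_j\,dt .
\]
Entry $(i,j)$ uses only the two series $x_i$ and $x_j$.

\section{Main Results}\label{sec:main}

Let $X^*=(x^*,u^*)$ be the system subjected to the kicks in the list $(t_k,j_k,\theta_k)$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A2), and let the series $j_1,\dots,j_n$ satisfy (A3).

\noindent{\bf (a) Reweighting Formula:} Let $F$ be a bounded continuous function of the values of a path at finitely many times, none of them a kick time. Then
\[
\lim_{\eps\to0}\ \limsup_{h\to0}\ \Big|\,\E\big[F(x)Z_{\eps,h}\big]-\E\Big[F(x^*)\exp\sum_{\text{reads }k}\theta_kb_{j_k}(X^*(t_k))\Big]\Big|=0 .
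\]

\noindent{\bf (b) Interventions:} The law of $x^*$ is identified. Among systems with $b=Ax+g(u)$, so is column $j$ of $A$ for each $j$ satisfying (A3).

\noindent{\bf (c) Hidden Drift and Graph:} Suppose all observed series satisfy (A3). Among systems with $G=0$, the joint law of the processes $x$ and $b(X)$ is identified. So are the dependence graph, and the law of $x$ when any bounded nonanticipating feedback of the observed path is added to its drift.
\end{theorem}

The next result concerns $\nu=1$. It covers constant volatility, and also any volatility that is a smooth function of a diffusion, since that diffusion can be included in $u$.

\begin{theorem}\label{thm:converse}
Take any system satisfying (A1)--(A2) with $\nu=1$ and $G=0$, and any $q\in\R^p$. There is another such system, with one more latent series and with drift $\tilde b$, in which $x$ has the same law but
\[
\widetilde\E\,\partial_j\tilde b_i(\widetilde X(t))=\E\,\partial_jb_i(X(t))-c_0\,q_iq_j\,\E\,v_i(t)\qquad\text{for all }i,j,t.
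\]
Here $c_0>0$ is an absolute constant. Hence the response to kicks is not identified, and the law of $x$ is compatible with the complete graph. If the system is linear and $s=1$, there is also a linear system with the same law of $x$ and with $A-qq^T$ in place of $A$.
\end{theorem}

To state a sharp rate we fix a model of rough volatility.

\medskip\noindent{\bf (A5) Volatility Model:} Each $v_j$ has the law of $f(Y)$. Here $Y$ is a centered stationary Gaussian process with covariance $(1-|t|^{2H})_+$ for some $0<H<1/2$, and $f:\R\to[1,2]$ is $C^1$ with $0<f'\le1$. The $v_j$ may depend in any way on each other, on $g$ and on the past of $w$.~$\blacksquare$

\begin{theorem}\label{thm:rate}
Assume (A4), $p\ge2$ and $T\ge\log p$. Constants depend only on $K,f,H$.

\noindent{\bf (a) Error Bound:} With probability at least $\PP(\mathcal R)-1/p$, for all $i,j$ with $\delta_j\neq0$,
\[
|\widehat A_{ij}-A_{ij}|\le\frac C{|\delta_j|}\Big(\ell+\frac1\ell\sqrt{\frac{\log p}T}\Big).
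\]

\noindent{\bf (b) Signed Support Recovery:} Assume also (A5) and $T\ge C\log p$. Take the largest admissible $\ell\le(\log p/T)^{1/4}$. With probability at least $\PP(\mathcal R)-2/p$,
\[
\max_{i,j}|\widehat A_{ij}-A_{ij}|\le C\,(\log p/T)^{(1-H)/4}.
\]
If all nonzero entries of $A$ have modulus at least $a$, where $a\le1$, then thresholding at $a/2$ recovers $\sgn(A)$ once $T\ge C'a^{-4/(1-H)}\log p$.

\noindent{\bf (c) Optimality:} Let $K$ and $p$ be large enough, and put $a=c\,(\log p/T)^{(1-H)/4}$. Every estimator gets the support of $A$ wrong with probability at least $1/2$ on some system that satisfies (A4), (A5) and $\PP(\mathcal R)\ge0.99$. In this system each row of $A$ has at most two nonzero entries, all of modulus at least $a$.
\end{theorem}

\noindent{\bf Remark 1:} For volatility that is a smooth bounded function of a fractional Brownian motion, Theorem~\ref{thm:main} applies for every $H<1/2$ and Theorem~\ref{thm:converse} applies at $H=1/2$. We do not settle the case of volatilities that have finite quadratic variation but are not diffusive.

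\medskip\noindent{\bf Remark 2:} Theorem~\ref{thm:rate} keeps the logarithmic horizon of \cite{BIM,JS} without sparsity, incoherence or any bound on $r$. The price is the exponent $4/(1-H)$ in place of the parametric exponent $2$, and part (c) shows that it must be paid.

\medskip\noindent{\bf Remark 3:} All results assume continuous observation. Theorem~\ref{thm:main} is about identification, and we claim no rate for its weights. It lets volatility respond to $x$ through $s$, but requires the rough factor $\nu$ to be independent of $W$. Theorem~\ref{thm:rate} has no such requirement, so it also covers rough volatility driven by the price shocks.

\medskip\noindent{\bf Illustrative Example:} Compare two unrelated series $dx_i=-x_i\,dt+\sigma\,dw_i$, $i=1,2$, with the stable system
\[
dx_i=(u-x_i-x_1-x_2)\,dt+\sigma\,dw_i,\qquad du=(u-2x_1-2x_2)\,dt,
\]
where $u(0)-x_1(0)-x_2(0)$ is an independent standard normal variable. A unit kick to $x_1$ leaves $x_2$ unchanged in the first system. In the second it lowers $x_2$ by $te^{-t}$ after time $t$. For $\sigma=1$ the two systems give $x$ the same law, by the linear case of Theorem~\ref{thm:converse} with $q=(1,1)$. If $\sigma^2$ is rough, however small its fluctuations, the same weight $Z_{\eps,h}$ returns the correct response in each.

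\section{Proof of the Main Theorem}\label{sec:proof}

We view $Z_{\eps,h}$ as a true likelihood ratio times an error factor, and study both under the changed measure. Constants $C$ may depend on the system and on the list of kicks and reads, but not on $\eps$ or $h$. Note that $0\le y_k\le C$ and $|\Lambda_k|\le|\theta_k|$, and that $\Lambda_k$ is monotone.

\begin{itemize}
\item{\bf STEP 1: Change of measure.} Let $M_j$ be the martingale part of $x_j$, and let $L$ be the stochastic exponential of $\sum_k\int\psi_k\,dM_{j_k}$. Since $|\psi_k|\le C/h$, $L$ is a martingale in both $\mathcal F_t$ and $\mathcal F_t\vee\mathcal E_T$. Put $d\Q=L_T\,d\PP$. Then
\begin{equation}\label{eq:change}
\E\big[F(x)Z_{\eps,h}\big]=\E_\Q\big[F(x)\,e^{\Xi}\big],\qquad \Xi=\sum_k\int\psi_k\,b_{j_k}(X)\,dt .
\end{equation}
Apply Girsanov's theorem in both filtrations. The measures $\Q$ and $\PP$ agree on $\mathcal E_T$, and $w'$ remains an $\mathcal F_t$-Brownian motion. The compensated process $\widetilde W$ is a $\Q$-Brownian motion independent of $\mathcal E_T$.

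We have $d\langle X,x_j\rangle=(v_je_j+\Gamma_j)\,dt$ for a constant vector $\Gamma_j$, which vanishes when row $j$ of $G$ does. So $X$ solves \eqref{eq:system} with $\widetilde W$ in place of $W$ and with the extra drift $\sum_k\psi_k(v_{j_k}e_{j_k}+\Gamma_{j_k})$. The key identity, immediate from \eqref{eq:filter}, is
\begin{equation}\label{eq:key}
\eps_k\,\kappa_k\,\dot y_k=\dot\Lambda_k+\eps_k\,y_k\,\dot y_k .
\end{equation}
It shows that the time integral of the extra drift is $\Theta+\Phi$, where
\[
\Theta=\sum_{\text{kicks }k}\Lambda_ke_{j_k},\qquad \Phi=\sum_k\Phi_k(y_k),
\]
with $\Phi_k(y)=\eps_k(\tfrac12y^2e_{j_k}+y\Gamma_{j_k})$ for a kick and $\Phi_k(y)=\eps_kye_{j_k}$ for a read. In particular $|\Phi|\le C\eps$. Identity \eqref{eq:key} also gives
\begin{equation}\label{eq:xi}
\Xi=\sum_{\text{reads }k}\int b_{j_k}(X)\,d\Lambda_k+\sum_k\eps_k\int\phi_k(y_k)\,b_{j_k}(X)\,dy_k,
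\end{equation}
where $\phi_k(y)=1$ for a kick and $\phi_k(y)=y$ for a read.

Call a random variable $\xi$, depending on $\eps$ and $h$, \emph{tame} if $\sup_{\eps,h}\E_\Q e^{\lambda|\xi|}<\infty$ for every $\lambda$.

\begin{lemma}\label{lem:tame}
The variable $\sup_t|X(t)|$ is tame. Under $\Q$, the process $X-\Phi$ is the sum of a continuous martingale whose bracket grows at rate at most $C$ and a continuous process with tame total variation.
\end{lemma}

\item{\bf STEP 2: Every filter reaches its target.} Let $\mathcal D$ be the event that $\Lambda_k(T)=\theta_k$ for all $k$. This is the only step that uses roughness.

\begin{lemma}\label{lem:finish}
For each fixed $\eps$, $\Q(\mathcal D)\to1$ as $h\to0$.
\end{lemma}

\item{\bf STEP 3: The drift does not feel the oscillation.} The total variation of $y_k$ need not stay bounded as $h\to0$. Nevertheless:

\begin{lemma}\label{lem:blind}
Each integral $\int\phi_k(y_k)\,b_{j_k}(X)\,dy_k$ is tame.
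\end{lemma}

So the second sum in \eqref{eq:xi} is $\eps$ times a tame variable. The first sum is at most $C(1+\sup_t|X(t)|)$ in modulus. Hence $\Xi$ is tame.

\item{\bf STEP 4: Comparison with the experiment.} Under $\Q$, let $X^*$ be the strong solution of the kicked system driven by the environment and $\widetilde W$. By Step 1 it has the law in the statement of the theorem, for all $\eps$ and $h$.

\begin{lemma}\label{lem:close}
Let $S$ be $[0,T]$ with the windows of the kicks removed. Then
\[
\E_\Q\Big[1_{\mathcal D}\sup_{t\in S}|X(t)-X^*(t)|^2\Big]\le C\big(\eps+\Q(\mathcal D^c)\big).
\]
\end{lemma}

Let $\Xi^*$ be the exponent in part (a). On $\mathcal D$, each read satisfies
\[
\Big|\int b_{j_k}(X)\,d\Lambda_k-\theta_kb_{j_k}(X^*(t_k))\Big|\le C\sup_{t\in I_k}|X(t)-X^*(t_k)| .
\]
Here $I_k\subset S$, and $X^*$ is continuous at $t_k$. For small $\eps$, the times on which $F$ depends also lie in $S$. By Lemmas \ref{lem:finish}--\ref{lem:close}, the difference $F(x)e^\Xi-F(x^*)e^{\Xi^*}$ tends to zero in $\Q$-probability as $h\to0$ and then $\eps\to0$. It is bounded in $L^2(\Q)$, because $\Xi$ is tame and the proof of Lemma~\ref{lem:tame} also applies to $X^*$. So its mean tends to zero, and \eqref{eq:change} gives part (a).

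\item{\bf STEP 5: Identification.} If two systems give $x$ the same law, then (A3) holds in both or in neither, and $\E[F(x)Z_{\eps,h}]$ is the same in both. With no reads, part (a) determines the law of the right-continuous process $x^*$. For a single kick $(t,j,\theta)$,
\begin{equation}\label{eq:response}
\lim_{\tau\downarrow0}\frac{\E x^*(t+\tau)-\E x(t+\tau)-\theta e_j}\tau=\E\big[b(X(t)+\theta e_j)-b(X(t))\big].
\end{equation}
The right side is $\theta Ae_j$ when $b=Ax+g(u)$. This proves (b).

For (c), use reads only. For $F\ge0$, part (a) determines the Laplace transform of the vector $(b_{j_k}(X(t_k)))_k$ under the measure $F(x)\,d\PP$. This transform is finite everywhere, so the joint law of that vector and $x$ is determined. By continuity of paths, so is the law of the pair of processes $(x,b(X))$. The graph is then given by
\[
d\langle b_i(X),x_j\rangle=\partial_jb_i(X)\,v_j\,dt .
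\]
Finally, adding a feedback $\varphi$ to the drift multiplies $\PP$ by the stochastic exponential of $\sum_i\int\varphi_iv_i^{-1}(dx_i-b_i(X)\,dt)$, which is a functional of $(x,b(X))$.\qed
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:tame}}

Under $\Q$ we have $X-\Phi=X(0)+\int(b,c)\,dt+\Theta+\widetilde M$. The martingale $\widetilde M$ has bounded diffusion coefficients, so $\sup_t|\widetilde M|$ is sub-Gaussian, uniformly in $\eps$ and $h$. The total variation of $\Theta$ is at most $\sum_k|\theta_k|$, and $|(b,c)|\le C(1+|X|)$. Gronwall's inequality gives
\[
\sup_t|X|\le C\big(1+|X(0)|+\sup_t|\widetilde M|\big).
\]
The law of $X(0)$ is the same under $\Q$ and $\PP$, so both claims follow.\qed

\section{Proof of Lemma~\ref{lem:finish}}

Fix $k$, and write $j=j_k$ and $R_h(f)=R_h(f;I_k)$. We use three elementary facts.
\begin{itemize}
\item[(i)] If $f$ is a Lipschitz function of $f_1,\dots,f_m$, then $R_h(f)\le C\sum_lR_h(f_l)$.
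\item[(ii)] A martingale whose bracket grows at a bounded rate has $\E R_h\le C$. A continuous function of total variation $V$ has $R_h\le V^2$. To see the latter, use $|f(t)-f(t')|^2\le V\int_t^{t'}|df|$, and note that the pairs within distance $h$ that straddle a given point have area at most $h^2$.
\item[(iii)] $R_h(f)\le h\int\dot f^2$ and $R_h(f)\le8h^{-1}\int f^2$. Indeed, $\int|f(t+\tau)-f(t)|^2dt$ is at most $\tau^2\int\dot f^2$ and at most $4\int f^2$.
\end{itemize}
Under $\PP$, $R_h(X)$ is tight by (ii). Since $v_j$ is a Lipschitz function of $(\nu_j,X)$, fact (i) and (A3) show that $R_h(\nu_j)\to\infty$ in probability. The same holds under $\Q$, because $\nu_j$ belongs to the environment.

Suppose that filter $k$ misses its target. Then it runs through the whole window, and $h\int\dot y_k^2\le|\theta_k|/\eps$. Since $\kappa_k-y_k=h\dot y_k$, fact (iii) gives
\[
R_h(y_k)+R_h(\kappa_k-y_k)\le9|\theta_k|/\eps .
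\]
On $I_k$, the process $\Phi$ equals $\Phi_k(y_k)$ plus a constant. Therefore $\nu_j=(v_j-(GG^T)_{jj})/s_j(X)$ is a Lipschitz function of $y_k$, $\kappa_k-y_k$ and $X-\Phi$ there. By (i),
\[
R_h(\nu_j)\le C\big(\eps^{-1}+R_h(X-\Phi)\big).
\]
For fixed $\eps$ the right side is tight under $\Q$, uniformly in $h$, by Lemma~\ref{lem:tame} and (ii). The left side tends to infinity in probability. So the probability of a miss tends to zero.\qed

\section{Proof of Lemma~\ref{lem:blind}}

Put $U=X-\Phi_k(y_k)$. On $I_k$ it has the same increments as $X-\Phi$. For $y$ in the bounded range of $y_k$, define
\[
B(\xi,y)=\int_0^y\phi_k(\eta)\,b_{j_k}\big(\xi+\Phi_k(\eta)\big)\,d\eta .
\]
Then $|B(\xi,y)|\le C(1+|\xi|)$, and the first two derivatives of $B$ in $\xi$ are bounded by $C$. Also $\partial_yB(U,y_k)=\phi_k(y_k)b_{j_k}(X)$ and $B(\cdot,0)=0$. Since $y_k$ is absolutely continuous, It\^o's formula on $I_k$ gives
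\[
\int\phi_k(y_k)\,b_{j_k}(X)\,dy_k=B(U,y_k)\big|_{t_k+\eps}-\int_{I_k}\nabla_\xi B\cdot dU-\frac12\int_{I_k}\nabla_\xi^2B:d\langle U\rangle .
\]
Each term on the right is tame by Lemma~\ref{lem:tame}.\qed

\section{Proof of Lemma~\ref{lem:close}}

Let $\Theta^*(t)=\sum_{\text{kicks }k}\theta_ke_{j_k}1_{t\ge t_k}$ and $E=\Phi+\Theta-\Theta^*$. Always $|E|\le C$, and on $\mathcal D$ we have $|E|\le C\eps$ throughout $S$. Hence
\[
\E_\Q\int_0^T|E|^2dt\le C\big(\eps+\Q(\mathcal D^c)\big).
\]
The process $\Delta=X-X^*-E$ is a sum of time integrals and stochastic integrals of the differences between the coefficients at $X$ and at $X^*$. All coefficients are Lipschitz, including $\sqrt{\nu_is_i}$. By Doob's inequality,
\[
\E_\Q\sup_{t'\le t}|\Delta(t')|^2\le C\int_0^t\E_\Q\big(|\Delta|^2+|E|^2\big)\,dt' .
\]
Gronwall's inequality and the bound on $E$ over $S$ finish the proof.\qed

\section{Proof of Theorem~\ref{thm:converse}}

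Let $\pi(\xi)\propto e^{\cos\xi}$ be normalized to have mass one over a period. Draw $\xi_0\in[0,2\pi)$ from $\pi$, independently of the given system. Put $V=\sum_iq_i^2s_i(X)$. Define a new latent series $u_0$, together with $\xi=u_0-q\cdot x$, by
\[
du_0=\big(q\cdot b(X)+\tfrac12V\sin\xi\big)\,dt,\qquad u_0(0)=\xi_0+q\cdot x(0).
\]
With $M$ the martingale part of $x$, we have $d\xi=\frac12V\sin\xi\,dt-q\cdot dM$.

Let $L$ be the stochastic exponential of $\int\sin\xi\;q\cdot dM$, and let $d\widetilde\PP=L_T\,d\PP$. By Girsanov's theorem, $\widetilde X=(x,u,u_0)$ is under $\widetilde\PP$ a system of the form \eqref{eq:system} with
\[
\tilde b_i=b_i(X)+q_i\,s_i(X)\sin(u_0-q\cdot x).
\]
It satisfies (A1)--(A2), with $\xi_0$ added to the environment.

For a fixed path of the original system, $\xi_0\mapsto\xi_t$ is an increasing diffeomorphism that commutes with shifts by $2\pi$. Its derivative is $\exp(\frac12\int_0^tV\cos\xi\,dt')$. It\^o's formula gives
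\[
\log L_t=\cos\xi_t-\cos\xi_0+\frac12\int_0^tV\cos\xi\,dt',\qquad\text{so}\qquad \pi(\xi_0)\,L_t=\pi(\xi_t)\,\frac{\partial\xi_t}{\partial\xi_0}.
\]
Integrate over $\xi_0$ and change variables. For every bounded $2\pi$-periodic $\chi$, the conditional mean of $L_t\chi(\xi_t)$ given the original system is $\int\chi\pi$. Thus $X$ has the same law under $\widetilde\PP$ as under $\PP$. Moreover, under $\widetilde\PP$, the variable $\xi_t$ modulo $2\pi$ has law $\pi$ and is independent of $X(t)$. Since
\[
\partial_j\tilde b_i=\partial_jb_i+q_i\,\partial_js_i\,\sin\xi-q_iq_j\,s_i\cos\xi,
\]
the formula holds with $c_0=\int\pi(\xi)\cos\xi\,d\xi>0$.

By \eqref{eq:response}, the responses to kicks determine $\E\,\partial_jb_i(X(t))$, so they differ between the two systems when $q\ne0$. For $q=(\lambda,\dots,\lambda)$ with $\lambda$ large, all these means are nonzero at $t=0$, and the graph is complete.

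In the linear case take $\pi$ to be the standard normal density, and replace $\sin\xi$ by $\xi$. Then $\log L_t=\frac12(\xi_0^2-\xi_t^2+Vt)$ and $\partial\xi_t/\partial\xi_0=e^{Vt/2}$. The same change of variables applies, and it also shows that $\E L_t=1$. The new drift is $b+q(u_0-q\cdot x)$.\qed

\section{Proof of Theorem~\ref{thm:rate}}

\noindent{\bf Part (a).} Put $h=\ell^2$ and $M_j=\int\sqrt{v_j}\,dw_j$. By (A4), $d\langle N_i,M_j\rangle=A_{ij}v_j\,dt$. We use the following standard inequalities for a continuous local martingale $\mathcal M$ started at zero, where $\lambda,\tau,V>0$:
\[
\PP\Big(\mathcal M_T\ge\frac\lambda2\langle\mathcal M\rangle_T+\frac\tau\lambda\Big)\le e^{-\tau},\qquad
\PP\big(|\mathcal M_T|\ge\sqrt{2V\tau},\ \langle\mathcal M\rangle_T\le V\big)\le2e^{-\tau}.
\]
It\^o's formula gives
\[
0\le h\,m_j(T)^2=\int\big(-2m_j^2+2m_jb_j+v_j/h\big)\,dt+2\int m_j\,dM_j .
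\]
With probability at least $1-p^{-4}$, we have $\int m_j\,dM_j\le\frac14\int m_j^2\,dt+8K\log p$. Since $2m_jb_j\le m_j^2+b_j^2$ and $T\ge\log p$, on $\mathcal R$ this yields
\begin{equation}\label{eq:m}
\int_0^Tm_j^2\,dt\le CT/h .
\end{equation}
Next,
\[
h\,d(m_jb_i)=\big(-m_jb_i+b_ib_j+A_{ij}v_j+hm_j\mu_i\big)\,dt+b_i\,dM_j+hm_j\,dN_i .
\]
Multiply by $z_j$ and integrate by parts, using $z_j(0)=z_j(T)=0$. With $\zeta_j=z_j-h\dot z_j$, which satisfies $|\zeta_j|\le8$, we obtain
\[
\int\zeta_jm_jb_i\,dt=A_{ij}T\delta_j+\int z_j(b_ib_j+hm_j\mu_i)\,dt+\int z_j(b_i\,dM_j+hm_j\,dN_i).
\]
The primitive $\bar z_j(t)=\int_0^tz_j$ is bounded by $\ell$ and vanishes at $T$. So $\int z_jb_ib_j\,dt=-\int\bar z_j\,d(b_ib_j)$. Altogether $T\delta_j(\widehat A_{ij}-A_{ij})=\mathcal B+\mathcal M_T$, where
\begin{align*}
\mathcal B&=h\int z_jm_j\mu_i\,dt-\int\bar z_j(b_i\mu_j+b_j\mu_i)\,dt-\int\bar z_j\,d\langle N_i,N_j\rangle,\\
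\mathcal M&=\int\zeta_jm_j\,dM_i+\int z_j(b_i\,dM_j+hm_j\,dN_i)-\int\bar z_j(b_i\,dN_j+b_j\,dN_i).
\end{align*}
On $\mathcal R$ and \eqref{eq:m}, the Cauchy--Schwarz inequality gives $|\mathcal B|\le C\ell T$ and $\langle\mathcal M\rangle_T\le CT/h$. Therefore $|\mathcal M_T|\le C\ell^{-1}\sqrt{T\log p}$ there, except with probability $2p^{-5}$. A union bound over $i,j$ proves (a).

\medskip\noindent{\bf Part (b).} By (a), it suffices to show that $\min_j\delta_j\ge c\ell^H$ with probability at least $1-1/p$. We have $\delta_j=\ell^H(\ell/T)\sum_{k=1}^{T/\ell-1}\chi_k$, where
\[
\chi_k=\sgn\big(v_j(k\ell)-v_j(k\ell-\ell)\big)\int_0^1\sin(2\pi\tau)\,\frac{v_j(k\ell+\ell\tau)-v_j(k\ell)}{\ell^H}\,d\tau .
\]
For $\ell\le1/2$, the process $B_\tau=\ell^{-H}(Y(\ell\tau)-Y(0))$, $|\tau|\le1$, is a fractional Brownian motion with $\E B_\tau^2=2|\tau|^{2H}$. Its covariance with $Y(0)$ tends to zero with $\ell$. Since $f$ is Lipschitz, the $\chi_k$ are uniformly sub-Gaussian, and as $\ell\to0$,
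\[
\E\chi_k\to\E f'(Y(0))\int_0^1\sin(2\pi\tau)\,\E\big[\sgn(-B_{-1})\,B_\tau\big]\,d\tau .
\]
The inner expectation is a positive multiple of $(1+\tau)^{2H}-1-\tau^{2H}$. This is strictly decreasing in $\tau$ because $H<1/2$, so the limit is positive.

Split the indices $k$ into residue classes modulo $\lceil1/\ell\rceil+2$. Each class has at least $cT$ terms, and these are independent because the covariance of $Y$ vanishes beyond lag one. The centered average over each class has sub-Gaussian norm $O(T^{-1/2})$. By the triangle inequality, so does the centered average over all $k$. For $T\ge C\log p$, the scale $\ell$ is small enough, and a union bound over $j$ proves the claim.

\medskip\noindent{\bf Part (c).} Take $c\le1/4$, so that $a\le1/4$, and redefine $\ell=a^{1/(1-H)}$. Give all series the same variance rate $v=f(Y)$. Let its whole path be $\mathcal F_0$-measurable and independent of all Brownian motions.

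\emph{A Lipschitz approximation.} Put $\bar v(t)=\inf_{t'\in\R}\{v(t')+|t-t'|/a\}$. This function is $1/a$-Lipschitz, and $1\le\bar v\le v$. Only $|t-t'|\le a$ matters in the infimum, and on that range the increments of $Y$ are those of $B$. By self-similarity, $v(t)-\bar v(t)$ is stochastically dominated by $\ell^H\sup_{\tau\in\R}(|B_\tau|-|\tau|)$. This supremum has all moments, since $\sup_{|\tau|\le2^k}|B_\tau|$ is sub-Gaussian on the scale $2^{kH}$. Thus
\begin{equation}\label{eq:approx}
a^2\,\E(v(t)-\bar v(t))^2\le C\ell^2 .
\end{equation}

\emph{Two scalar systems.} The \emph{null} system has $(\alpha,P)=(-1,1)$, and the \emph{alternative} has $(\alpha,P)=(-1-2a,\ 1+2a\bar v)$. In both, $1\le P\le2$ and $|\dot P|\le2$, so $\gamma^2:=\dot P+4P-P^2/v$ lies in $[1,10]$. Given $v$, let $\rho(0)\sim N(0,P(0))$, $I(0)=0$ and
\[
d\rho=-2\rho\,dt-\frac P{\sqrt v}\,dw+\gamma\,dw',\qquad dI=\rho\,dt+\sqrt v\,dw .
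\]
Conditionally on $v$, It\^o's formula gives $\E\rho(t)^2=P(t)$ and $\frac d{dt}\E[\rho I]=-2\E[\rho I]$. It follows that $\E[\rho(t)I(t')]=0$ for $t'\le t$. So in both systems $I$ is conditionally a centered Gaussian process with independent increments and variance rate $v$.

Put $k=\alpha+P/v$, and let $k_0=-1+1/v$ be its value in the null system. Starting from zero, define
\begin{align*}
dD&=-\ell^{-2}D\,dt+(k-k_0)\,dI,& dJ&=D\,dt+dI,\\
d\beta&=-\beta\,dt+k_0\,dJ,& dx&=\beta\,dt+dJ .
\end{align*}
Then $dx=b\,dt+\sqrt v\,dw$ with $b=\beta+D+\rho$, and
\[
db=\mu\,dt+\alpha\sqrt v\,dw+\gamma\,dw',\qquad \mu=-\beta+(k_0-\ell^{-2})D+(k-2)\rho .
\]
Hence $g=b-\alpha x$ has no covariation with $w$, and (A4) holds with $A=\alpha$.

In the null system $D=0$. In the alternative, $k-k_0=-2a(v-\bar v)/v$, so \eqref{eq:approx} and the It\^o isometry give $\E D(t)^2\le C\ell^4$. In particular $\E(b^2+\mu^2)\le C$.

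The path $x$ is the same functional of $(v,J)$ in both systems. The relative entropy of a Brownian motion with an adapted drift, with respect to Wiener measure, is at most half the expected energy of the drift \cite{Leh}. After a time change, this bounds the relative entropy of the alternative law of $(v,x)$ with respect to the null law by
\[
\frac12\,\E\int_0^T\frac{D^2}v\,dt\le CT\ell^4=C\,c^{4/(1-H)}\log p .
\]

\emph{The $p$-dimensional systems.} For $1\le m\le\lfloor p/2\rfloor$, complete $q_m=(e_{2m-1}+e_{2m})/\sqrt2$ to an orthonormal basis using $(e_{2m-1}-e_{2m})/\sqrt2$ and the remaining $e_i$. Along these directions run scalar systems that are independent given $v$, with the alternative along $q_m$ and the null elsewhere. The result satisfies (A4) and (A5) with $A=-\Id-2a\,q_mq_m^T$. These matrices have distinct supports and the required entries.

We check that $\PP(\mathcal R)\ge0.99$. In a null system, $\beta$ and $\rho$ are conditionally Gaussian with covariances at most $Ce^{-|t-t'|}$. Gaussian concentration of their $L^2$ norms gives $\int(b^2+\mu^2)\,dt\le C(T+\log p)$ with probability at least $1-p^{-2}$. For the single alternative direction, Markov's inequality suffices. Since $T\ge\log p$, the claim holds for large $K$ and $p$.

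Finally, the law $\PP_0$ with all directions null does not depend on the basis, because given $v$ its coordinates are independent and identically distributed centered Gaussian processes. Each of our $\lfloor p/2\rfloor$ laws therefore has relative entropy at most $Cc^{4/(1-H)}\log p$ with respect to $\PP_0$. By Fano's inequality, the average probability of guessing $m$ is at most
\[
\frac{Cc^{4/(1-H)}\log p+\log2}{\log\lfloor p/2\rfloor},
\]
which is below $1/2$ for small $c$ and large $p$.\qed

\begin{thebibliography}{99}
\bibitem{BCO} M.~Barigozzi, H.~Cho and D.~Owens. FNETS: Factor-adjusted network estimation and forecasting for high-dimensional time series. arXiv:2201.06110.
\bibitem{BSV} M.~Beiglb\"ock, W.~Schachermayer and B.~Veliyev. A direct proof of the Bichteler--Dellacherie theorem and connections to arbitrage. \emph{Annals of Probability}, 39, 2011.
\bibitem{BIM} J.~Bento, M.~Ibrahimi and A.~Montanari. Learning networks of stochastic differential equations. In \emph{NIPS}, 2010.
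\bibitem{CPW} V.~Chandrasekaran, P.~A. Parrilo and A.~S. Willsky. Latent variable graphical model selection via convex optimization. \emph{Annals of Statistics}, 40, 2012.
\bibitem{CD} R.~Cont and P.~Das. Rough volatility: fact or artefact? \emph{Sankhya B}, 86, 2024.
\bibitem{Doss} H.~Doss. Liens entre \'equations diff\'erentielles stochastiques et ordinaires. \emph{Annales de l'Institut Henri Poincar\'e B}, 13, 1977.
\bibitem{GS} A.~L. Garcez Vicente and S.~Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.
\bibitem{GJR} J.~Gatheral, T.~Jaisson and M.~Rosenbaum. Volatility is rough. \emph{Quantitative Finance}, 18, 2018.
\bibitem{Gei} P.~Geiger, K.~Zhang, M.~Gong, D.~Janzing and B.~Sch\"olkopf. Causal inference by identification of vector autoregressive processes with hidden components. In \emph{ICML}, 2015.
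\bibitem{HYG} D.~Hayden, Y.~Yuan and J.~Gon\c{c}alves. Network identifiability from intrinsic noise. arXiv:1310.0375.
\bibitem{JS} A.~Jalali and S.~Sanghavi. Learning the dependence graph of time series with latent factors. arXiv:1106.1887.
\bibitem{KPM} M.~Koles\'ar and M.~Plagborg-M{\o}ller. Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. arXiv:2411.10415.
\bibitem{Leh} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49, 2013.
\bibitem{Lewbel} A.~Lewbel. Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business and Economic Statistics}, 30, 2012.
\bibitem{Lewis} D.~J. Lewis. Identifying shocks via time-varying volatility. \emph{Review of Economic Studies}, 88, 2021.
\bibitem{MPS} K.~Miao, P.~C.~B. Phillips and L.~Su. High-dimensional VARs with common factors. \emph{Journal of Econometrics}, 233, 2023.
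\bibitem{Pac} C.~J. Paciorek. The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \emph{Statistical Science}, 25, 2010.
\bibitem{PMK} L.~Pennig, S.~W. Mogensen and N.~Kilbertus. Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.
\bibitem{RWGR} N.-D. Reiter, J.~Wahl, A.~Gerhardus and J.~Runge. Causal inference on process graphs, part II: causal structure and effect identification. arXiv:2406.17422.
\bibitem{Rig} R.~Rigobon. Identification through heteroskedasticity. \emph{Review of Economics and Statistics}, 85, 2003.
\bibitem{RP} L.~C.~G. Rogers and J.~W. Pitman. Markov functions. \emph{Annals of Probability}, 9, 1981.
\bibitem{Roy} K.~R{\o}ysland. A martingale approach to continuous-time marginal structural models. \emph{Bernoulli}, 17, 2011.
\bibitem{Sus} H.~J. Sussmann. On the gap between deterministic and stochastic ordinary differential equations. \emph{Annals of Probability}, 6, 1978.
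\bibitem{Wang} Y.~Wang, W.~Wang, H.~Li, M.~Gong and K.~Zhang. Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.
\bibitem{ZC} M.~Zorzi and A.~Chiuso. Sparse plus low rank network identification: a nonparametric approach. arXiv:1510.02961.
\end{thebibliography}

\end{document}
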